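# Almost All Deep Perceptron Networks Are as Hard for Shallow Ones as Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how costly it is for a one-hidden-layer network to imitate a typical deep perceptron network on the $d$-dimensional Boolean cube. The deep network has polynomial size and independent Gaussian weights. Already with two layers of perceptrons, its variation with respect to half-spaces is $2^{d/2+o(d)}$ with probability tending to one, and no Boolean function has a larger exponent. With three layers, the same cost is needed just to reproduce its signs with unit margin. For approximation, we find the dependence of the error on the depth and on the sizes of output weights. There is a sharp transition at $\log_2\ln d$ layers. Below it, shallow networks of size $\exp(d^{o(1)})$ have vanishing error. Above it, those with total output weight $2^{(1/2-\varepsilon)d}$ are asymptotically no better than the zero function.

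## 1 Introduction

A basic problem in the theory of neural networks is to identify tasks that are easy for deep networks and hard for networks with one hidden layer, called shallow. Kůrková [10] studied it using variation with respect to perceptrons, the least total output weight in a shallow representation. Her estimates give variation of order at least $2^{d/2}/d$ for a uniformly random function on the Boolean cube, and $2^{d/4}/d$ for functions built from Hadamard matrices (see also [11, 12]). She pointed out two difficulties: hard functions are abundant but not easy to produce, and their abundance is proven for a uniform distribution, which practical tasks need not follow. Nonuniform distributions with independent function values were later treated in [13].

A uniformly random function is out of reach of small deep networks too, so it reveals no advantage of depth. Known separations instead use specially designed targets, such as inner products and radial functions [2, 6, 7, 17, 19] or worst-case compositions of perceptrons [22]. Assuming a recent theorem on the asymptotic spectrum of tensors, Tomar [21] showed that exact representation of the inner product needs exponentially many perceptrons even with arbitrary weights. These results leave open whether the advantage of depth is exceptional or typical.

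Work on random networks gives evidence in both directions. At fixed depth and accuracy, they can be approximated by polynomials of low degree [3, 4]. On the other hand, they can stretch curves exponentially in the depth [18], and random signum networks have statistical query complexity exponential in the depth [5] and become noise sensitive [9]. The last two properties do not imply hardness for shallow networks, since parities have both and are computed by $O(d)$ perceptrons.

We show that the advantage of depth is typical and has the largest possible exponent. Let $f$ be computed by $L$ layers of signum perceptrons with Gaussian weights. The widths need only be slightly larger than $d$.

- For $L\ge2$, the variation of $f$ is $2^{d/2+o(d)}$ with probability tending to one (Theorem 10).
- For $L\ge3$, the same lower bound holds for every $p$ with $fp\ge1$ (Theorem 9).
- For $d\le V\le2^{(1/2-\varepsilon)d}$, the expected least squared error of shallow networks with total output weight $V$ lies between $c(\ln V)^{-2^{1-L}}$ and $C(\ln V/\ln d)^{-2^{1-L}}$. For $L\ge3\ln\ln\ln d$ we find it up to a factor $1+o(1)$ (Theorem 7). This yields the transition at $\log_2\ln d$ layers (Corollary 1).

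The lower bounds on errors also apply to the number of units, with arbitrary output weights and activation functions, when the input weights have limited precision.

The main tool is Theorem 4. It says that two random layers turn any bounded function that is almost annihilated by Gaussian noise into a function almost orthogonal to all perceptrons. In passing from orthogonality to polynomials to small correlations, it follows the philosophy of Sherstov's pattern matrix method [20].

Section 2 fixes notation and defines the random networks. Section 3 reduces estimates of variation to moments, and Section 4 bounds these moments. Section 5 treats approximation, and Section 6 treats classification and exact representation. Section 7 discusses the scope of the results.

## 2 Preliminaries

We work on $X=\{-1,1\}^d$, which is affinely equivalent to $\{0,1\}^d$, with the normalized inner product and norm

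$$\langle f,g\rangle:=2^{-d}\sum_{x\in X}f(x)g(x),\qquad \|f\|^2:=\langle f,f\rangle .$$

Let $P_d$ be the set of *signum perceptrons* $x\mapsto\operatorname{sgn}(v\cdot x+b)$, where $v\in\mathbb R^d$, $b\in\mathbb R$ and $\operatorname{sgn}0=1$. The *variation* of $p:X\to\mathbb R$ is

$$\|p\|_{P_d}:=\min\Big\{\sum_i|c_i|\ \Big|\ p=\sum_ic_ig_i,\ g_i\in P_d\Big\}.$$

A network with $n$ units and output weights bounded by $w$ has variation at most $nw$. Conversely, by Maurey's lemma [1], a function of variation $V$ is within squared distance $V^2/n$ of a network with $n$ units.

Split $x=(x',x'')$ into parts of lengths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and let $\operatorname{rank}p$ be the rank of the matrix $p(x',x'')$. If $v\in\{-R,\dots,R\}^d$ with $R\ge1$, then $v'\cdot x'$ takes at most $3dR$ values. So a sum of $n$ units $\phi_i(v_i\cdot x)$ with such integer input weights and arbitrary functions $\phi_i$ has rank at most $3ndR$. We consider two errors,

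$$e(f,V):=\min_{\|p\|_{P_d}\le V}\|f-p\|^2,\qquad \bar e(f,V):=\min_{\operatorname{rank}p\le V}\|f-p\|^2 .$$

For $f:X\to\{-1,1\}$ both are at most $1$, the error of the zero function.

From now on, $f$ denotes the *random deep network*

$$f(x):=\operatorname{sgn}\big(W_L\operatorname{sgn}(W_{L-1}\cdots\operatorname{sgn}(W_1x)\cdots)\big).$$

Here $W_\ell$ is an $n_\ell\times n_{\ell-1}$ matrix, $n_0=d$, $n_L=1$, all entries are independent standard Gaussians, and $\operatorname{sgn}$ acts coordinatewise. Throughout, $d\to\infty$ and, for a fixed $a$,

$$2\le L\le d^a,\qquad d\le n_\ell\le d^a\quad(1\le\ell<L),\qquad n_1/d\to\infty. \tag{1}$$

Estimates are asserted for sufficiently large $d$. The positive constants $c,C$ may change from line to line and depend only on $a$ and on the parameter $\varepsilon$.

We separate the first two weight matrices from the others. Put

$$h(x):=n_1^{-1/2}\operatorname{sgn}(W_1x),\qquad z(x):=W_2h(x),\qquad \Psi(z):=F(\operatorname{sgn}z),$$

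where $F:\{-1,1\}^{n_2}\to\{-1,1\}$ is computed by layers $3,\dots,L$, and is the identity if $L=2$. Then $f=\Psi\circ z$. As $h(x)$ is a unit vector, each $z(x)$ is a standard Gaussian vector independent of $W_1$ and $\Psi$.

We use standard facts about Gaussian space [16, Chapter 11]. The norms $\|\cdot\|_{L^q}$ refer to the standard Gaussian measure. For $0\le\rho\le1$, the *noise operator* is

$$U_\rho\psi(z):=\mathbb E\,\psi\big(\rho z+\sqrt{1-\rho^2}\,\xi\big),$$

where $\xi$ is standard Gaussian. It is self-adjoint, it contracts every $L^q$ norm and the supremum norm, and $U_\rho U_r=U_{\rho r}$. If $\psi=\sum_j\psi_j$ is the expansion into Hermite components of degree $j$, then $U_\rho\psi=\sum_j\rho^j\psi_j$. For $r$-correlated standard Gaussian vectors $z,\tilde z$,

$$\mathbb E\,\psi(z)\psi(\tilde z)=\sum_jr^j\|\psi_j\|_{L^2}^2,\qquad \Pr(z,\tilde z\in S)\le\Pr(z\in S)^{2/(1+|r|)}. \tag{2}$$

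The inequality is a form of Gaussian hypercontractivity.

## 3 Variational Norms and Correlations

We first compare perceptrons with exponentials. Let $\|p\|_*$ be the infimum of $\sum|c_\theta|$ over finite expansions $p(x)=\sum_\theta c_\theta e^{i\theta\cdot x}$ on $X$, with $\theta\in\mathbb R^d$. This norm is submultiplicative. Part (i) below is known; see, e.g., [22].

**Proposition 1.** *(i) Every $g\in P_d$ satisfies $\|g\|_*\le Cd\ln(2d)$.*

*(ii) Every real $p$ satisfies $\|p\|_{P_d}\le8d\|p\|_*\le8d\,2^{d/2}\|p\|$.*

**Proof.** (i) A perceptron on $X$ has an integer representation with $|v\cdot x+b|\le R=(2d)^{O(d)}$ [15]. On $\{-R,\dots,R\}$, viewed as a cyclic group, $\operatorname{sgn}$ is twice the indicator of an interval minus one. The moduli of its Fourier coefficients therefore sum to $O(\ln R)$.

(ii) We may take all $\theta$ in $[-\pi,\pi]^d$. As a function of $t=\theta\cdot x\in[-\pi d,\pi d]$, the real part of $c_\theta e^{it}$ is bounded by $|c_\theta|$ and has total variation at most $2\pi d|c_\theta|$. Writing it as a sum of steps at the finitely many values of $t$ bounds its $P_d$-variation by $(1+2\pi d)|c_\theta|$. This proves the first inequality.

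Since $x_t=-ie^{i\pi x_t/2}$, every parity has $*$-norm at most one. The second inequality follows from the Walsh expansion and the Cauchy–Schwarz inequality. □

As in [7, 10], lower bounds will come from functions having small correlations with all units. For real $g$, define

$$\Delta_1(g):=\sup_{|u_t|\le1}\Big|\Big\langle g,\prod_{t=1}^du_t(x_t)\Big\rangle\Big|,\qquad \Delta_2(g):=\sup_{\|u'\|=\|u''\|=1}\big|\langle g,u'(x')u''(x'')\rangle\big|,$$

where the $u_t$ are complex functions of one bit. Proposition 1(i) and the singular value decomposition give

$$|\langle p,g\rangle|\le Cd^2\|p\|_{P_d}\Delta_1(g),\qquad |\langle p,g\rangle|\le\sqrt{\operatorname{rank}p}\;\|p\|\,\Delta_2(g). \tag{3}$$

Put $\beta_1=1/2$ and $\beta_2=1/4$. Given $\varepsilon>0$, fix an integer $k\ge2$ and $\delta\in(0,1/2)$ with

$$H(\delta)+\frac{\log_2(k+1)}{2k}<\varepsilon, \tag{4}$$

where $H$ is the binary entropy. Call $x,y\in X$ *close* if the Hamming distance of $x$ from $y$ or from $-y$ is less than $\delta d$. Each point is close to at most $B:=2\cdot2^{H(\delta)d}$ points. Call a tuple $(x^1,\dots,x^{2k})$ *crowded* if each $x^v$ is close to some $x^w$ with $w\ne v$.

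The next lemma bounds the suprema by moments, so that no union bound over perceptrons is needed. For $\Delta_1$ it averages over permutations in each coordinate, as does the product test in [8]. For $\Delta_2$ it is the classical trace method.

**Lemma 2.** *For $i=1,2$ there is a probability distribution $\mu_i$ on $X^{2k}$ such that, for every real $g$,*

$$\Delta_i(g)^{2k}\le\mathbb E_{\mu_i}\prod_{v=1}^{2k}g(x^v),\qquad\text{and}\qquad \mu_i(\text{crowded})=o\big(2^{-2k(\beta_i-\varepsilon)d}\big).$$

**Proof.** *The case $i=1$.* Take $x^1,\dots,x^k$ independent and uniform. Independently for each coordinate $t$, let $(x_t^{k+1},\dots,x_t^{2k})$ be a uniformly random permutation of $(x^1_t,\dots,x_t^k)$. This defines $\mu_1$. Given $\sigma=x^1+\dots+x^k$, the two halves of the tuple are independent and identically distributed.

For $u(x)=\prod_tu_t(x_t)$ with $|u_t|\le1$, the product $\prod_{v\le k}u(x^v)$ depends only on $\sigma$ and has modulus at most one. Hence

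$$|\langle g,u\rangle|^{2k}\le\Big(\mathbb E\,\Big|\mathbb E\Big[\prod_{v\le k}g(x^v)\,\Big|\,\sigma\Big]\Big|\Big)^2\le\mathbb E_{\mu_1}\prod_{v\le2k}g(x^v).$$

In one coordinate, a pattern of $2k$ signs can occur only if both halves contain the same number $j$ of ones. Its probability is then

$$2^{-k}\binom kj^{-1}=(k+1)2^{-k}\int_0^1s^j(1-s)^{k-j}\,ds .$$

For $s\in[0,1]^d$, put $w_s(x)=\prod_{x_t=1}\sqrt{s_t}\prod_{x_t=-1}\sqrt{1-s_t}$. Then $\sum_xw_s(x)^2=1$ and

$$\mu_1(x^1,\dots,x^{2k})\le\big((k+1)2^{-k}\big)^d\int_{[0,1]^d}\prod_{v=1}^{2k}w_s(x^v)\,ds.$$

The closeness graph on the indices of a crowded tuple has no isolated vertex. So it has a spanning subgraph made of disjoint stars, each with at least one leaf. There are at most $(2k)^{2k}$ such subgraphs.

Let $\Gamma$ be the $0$–$1$ matrix of closeness on $X$. Its operator norm is at most $B$, so the Euclidean norm of $\Gamma w_s$, and hence each of its entries, is at most $B$. Summing over the points of a star with $r$ leaves therefore gives $\sum_xw_s(x)(\Gamma w_s)(x)^r\le B^r$. Thus

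$$\mu_1(\text{crowded})\le(2k)^{2k}B^{2k}\big((k+1)2^{-k}\big)^d,$$

and (4) gives the claim.

*The case $i=2$.* Take independent uniform half-vectors $x'_j,x''_j$ for $j\in\mathbb Z_k$. Let $\mu_2$ be the law of the $2k$ points $(x'_j,x''_j)$ and $(x'_{j+1},x''_j)$. The expected product is the sum of the $2k$-th powers of the singular values of the kernel $g$. The largest singular value is $\Delta_2(g)$.

View the points as the edges of a cycle whose $2k$ vertices are the half-vectors. Link two vertices of the same kind if their Hamming distance, up to sign, is less than $\delta d$, and contract the linked components. If the tuple is crowded, every edge of the cycle becomes parallel to another one. The contracted graph is connected and has at most $k$ distinct edges, hence at most $k+1$ vertices.

So the links contain a forest with $k-1$ edges. This has probability at most $(2k)^{2k}(B2^{-\lfloor d/2\rfloor})^{k-1}$, and (4) again gives the claim. □

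## 4 Construction of Functions Uncorrelated with Perceptrons

The points of the tuples in Lemma 2 satisfy linear relations. One random layer of perceptrons destroys these relations.

**Lemma 3.** *There is $\eta=\eta(k,\delta)\in(0,1)$ with the following property. Let $r=2k-1$, and suppose that $x^0$ is close to none of $x^1,\dots,x^r$. Then, with probability at least $1-2e^{-\eta n_1/8}$, the squared Euclidean distance of $h(x^0)$ from the span of $h(x^1),\dots,h(x^r)$ is at least $\eta$.*

**Proof.** Put $\hat x^j=x^j/\sqrt d$. Write a row of $W_1$ as $v=v'+\xi\hat x^0$, where $v'\perp x^0$ and $\xi$ is a standard Gaussian independent of $v'$. For $j\ge1$, the variable $v'\cdot\hat x^j$ is Gaussian with variance at least $1-(1-2\delta)^2\ge\delta$.

Let $t=\sqrt\delta/(2r)$. With probability at least $1/2$, all $r$ of these variables exceed $t$ in modulus. So for some $s\in\{-1,1\}^r$, the inequalities $s_j\,v'\cdot\hat x^j>t$ hold simultaneously with probability at least $2^{-r-1}$.

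If in addition $|\xi|<t$, then $\operatorname{sgn}(v\cdot x^j)=s_j$ for $j\ge1$, while $\operatorname{sgn}(v\cdot x^0)=\operatorname{sgn}\xi$. Thus each of the sign patterns $(1,s)$ and $(-1,s)$ has probability at least

$$\eta:=2^{-r-1}\Pr(0<\xi<t).$$

By the Chernoff bound, with the stated probability each pattern occurs in at least $\eta n_1/2$ rows. A vector in the span takes a single value $y/\sqrt{n_1}$ on all these rows. Its squared distance from $h(x^0)$ is at least $\frac\eta2\big((1-y)^2+(1+y)^2\big)\ge\eta$. □

**Theorem 4.** *For every $\varepsilon>0$ there are $k$ and $\rho\in(0,1)$ such that the following holds for large $d$. For every $M\ge1$, every measurable $\psi:\mathbb R^{n_2}\to[-M,M]$, and $i=1,2$,*

$$\mathbb E_{W_1,W_2}\,\Delta_i(\psi\circ z)\le M\Big(2^{-(\beta_i-\varepsilon)d}+\|U_\rho\psi\|_{L^1}^{1/2k}\Big).$$

**Proof.** Take $k,\delta$ from (4) and $\eta$ from Lemma 3, and put $\rho=\sqrt{1-\eta}$. Fix a tuple that is not crowded, and relabel it $x^0,\dots,x^{2k-1}$ so that $x^0$ is close to none of the others. Fix $W_1$ for which the conclusion of Lemma 3 holds, and let $E$ be the span of $h(x^1),\dots,h(x^{2k-1})$. Then

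$$h(x^0)=\rho_0y+\sqrt{1-\rho_0^2}\,y^\perp,$$

where $y\in E$ and $y^\perp\perp E$ are unit vectors and $0\le\rho_0\le\rho$.

The standard Gaussian vector $W_2y^\perp$ is independent of the restriction of $W_2$ to $E$. This restriction determines $z(x^1),\dots,z(x^{2k-1})$. Conditionally on it, the mean of $\psi(z(x^0))$ is $U_{\rho_0}\psi(W_2y)$. Therefore

$$\Big|\mathbb E_{W_2}\prod_v\psi(z(x^v))\Big|\le M^{2k-1}\|U_{\rho_0}\psi\|_{L^1}\le M^{2k}\|U_\rho\psi\|_{L^1}.$$

For crowded tuples and for exceptional $W_1$, bound the product by $M^{2k}$. Lemma 2 gives

$$\mathbb E\,\Delta_i(\psi\circ z)^{2k}\le M^{2k}\Big(\mu_i(\text{crowded})+2e^{-\eta n_1/8}+\|U_\rho\psi\|_{L^1}\Big).$$

As $n_1/d\to\infty$, the first two terms sum to at most $2^{-2k(\beta_i-\varepsilon)d}$ for large $d$. Jensen's inequality and the subadditivity of $t^{1/2k}$ finish the proof. □

## 5 Errors of Approximation by Shallow Networks

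To apply Theorem 4, we need to know how much of $\Psi$ lies in high Hermite degrees. We use the correlation recursion familiar from [3, 5, 9, 18], keeping track of the effect of finite width.

If two vectors have cosine $1-u$, a Gaussian perceptron separates them with probability $N(u)/2$, where

$$N(u):=\frac2\pi\arccos(1-u)=\frac4\pi\arcsin\sqrt{u/2},\qquad0\le u\le2 .$$

Let $N_j$ be the $j$-th iterate of $N$, with $N_0$ the identity. The value $N(u)$ lies between $u$ and $1$. On $[0,1]$ we have $\frac{\sqrt8}\pi\sqrt u\le N(u)\le\sqrt u$, and hence

$$\frac8{\pi^2}\,u^{2^{-j}}\le N_j(u)\le u^{2^{-j}}. \tag{5}$$

For $u=1-\cos\theta$, the derivative of $\ln N$ with respect to $\ln u$ is $\tan(\theta/2)/\theta$. It increases with $\theta$, and it is at most $2/\pi$ for $u\le1$ and at most $5/6$ for $u\le3/2$. In particular, with $\lambda:=(2/\pi)^{L-1}$,

$$1\le\frac{N_{L-1}(u')}{N_{L-1}(u)}\le\Big(\frac{u'}u\Big)^\lambda\qquad(0<u\le u'\le1). \tag{6}$$

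**Lemma 5.** *Let $1\le i\le L-1$ and $d^{-3/2}\le u\le5/4$. Feed into layer $i+1$ two fixed vectors with cosine $1-u$. Let $1-u_\ell$ be the cosine of their images in layer $\ell$, with $u_i=u$. Then, uniformly in $u$, with probability $1-o(d^{-2})$,*

$$u_{L-1}=(1+o(1))N_{L-1-i}(u).$$

**Proof.** Let $\gamma=d^{-1/10}$. We show by induction on $\ell\le L-1$ that $|\ln(u_\ell/N_{\ell-i}(u))|\le6\gamma$. If this holds for some $\ell<L-1$, then $d^{-3/2}/2\le u_\ell\le3/2$.

Given $u_\ell$, the variable $n_{\ell+1}u_{\ell+1}/2$ is binomial with mean $n_{\ell+1}N(u_\ell)/2\ge cd^{1/4}$. By the Chernoff bound, $|\ln(u_{\ell+1}/N(u_\ell))|\le\gamma$ except with probability $2\exp(-cd^{1/20})$. The new logarithmic error is then at most $\gamma+\frac56\cdot6\gamma=6\gamma$. Finally, sum the failure probabilities over at most $d^a$ layers. □

Let $\tau_j:=\mathbb E\|\Psi_j\|_{L^2}^2$, so that $\sum_j\tau_j=1$, and let $T(K):=\sum_{j>K}\tau_j$.

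**Lemma 6.** *Uniformly for $1\le K\le d^{5/4}$, the ratio $T(K)/N_{L-1}(1/K)$ lies between two positive absolute constants. It tends to $1$ if $L\to\infty$.*

**Proof.** By (2) and Lemma 5 with $i=1$, uniformly for $d^{-3/2}\le u\le1$,

$$D(u):=\sum_j\tau_j\big(1-(1-u)^j\big)=\mathbb E\,N(u_{L-1})=(1+o(1))N_{L-1}(u).$$

Fix $A\ge1$. For $u=\min(1,A/K)$ we have $D(u)\ge(1-e^{-A})T(K)$. For $u=1/(AK)$ and $j\le K$,

$$1-(1-u)^j\le\frac j{AK}\le\frac2A\big(1-(1-1/K)^j\big),$$

so that $D(u)\le T(K)+\frac2AD(1/K)$. Together with (6), these inequalities give

$$A^{-\lambda}-\frac2A-o(1)\le\frac{T(K)}{N_{L-1}(1/K)}\le\frac{A^\lambda}{1-e^{-A}}+o(1).$$

As $\lambda<2/3$, the choice $A=27$ proves the first claim. If $L\to\infty$, then $\lambda\to0$, and taking $A$ arbitrarily large proves the second. □

**Theorem 7.** *Let $0<\varepsilon<1/2$ and $\alpha=2^{1-L}$. Uniformly for $d\le V\le2^{(1/2-\varepsilon)d}$,*

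$$c\,(\ln V)^{-\alpha}\le\mathbb E\,e(f,V)\le C\Big(\frac{\ln V}{\ln d}\Big)^{-\alpha}.$$

*If moreover $L\ge3\ln\ln\ln d$, then*

$$\mathbb E\,e(f,V)=(1+o(1))\,N_{L-1}(1/\ln V).$$

*The lower bounds in both statements also hold for $\mathbb E\,\bar e(f,V)$.*

**Proof.** *Lower bounds.* We suppress the low degrees of $\Psi$ by a filter with controlled supremum norm. Take $k,\rho$ from Theorem 4 applied with $\varepsilon/4$. Let $m=\lceil\frac\varepsilon8\log_2V\rceil$ and

$$b(t):=\sum_{i=m}^{2m}\binom{2m}i(1-t)^it^{2m-i}.$$

For $t\in[0,1]$, this is the probability of at most $m$ failures in $2m$ independent trials with failure probability $t$. Thus $0\le b(t)\le1$, $b(t)\le4^m(1-t)^m$ and, by Markov's inequality, $b(t)\ge1-2t$.

Let $K=\Lambda m$, where $\Lambda=\Lambda(\varepsilon)\ge1$ is chosen below, and put

$$\psi:=b(U_{e^{-1/K}})\Psi=\sum_jb_j\Psi_j,\qquad b_j:=b(e^{-j/K}),\qquad g:=\psi\circ z.$$

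Since noise operators contract the supremum norm,

$$|\psi|\le\sum_i\binom{2m}i2^i=9^m=:M\le9\cdot2^{\varepsilon d/5}.$$

Furthermore,

$$\|U_\rho\psi\|_{L^1}\le\sup_j\rho^jb_j\le\sup_j\rho^j\Big(\frac{4j}K\Big)^m\le\Big(\frac4{\Lambda\ln(1/\rho)}\Big)^m.$$

Choose $\Lambda$ so that $9\big(4/(\Lambda\ln(1/\rho))\big)^{1/2k}\le2^{-40/\varepsilon}$. Then $M\|U_\rho\psi\|_{L^1}^{1/2k}\le V^{-5}$. Theorem 4, applied conditionally on $\Psi$, gives

$$\mathbb E\,\Delta_i(g)\le9\cdot2^{-(\beta_i-9\varepsilon/20)d}+V^{-5}.$$

In the given range of $V$, it follows that

$$V\,\mathbb E\,\Delta_1(g)=O(d^{-4}),\qquad\sqrt V\,\mathbb E\,\Delta_2(g)=O(d^{-4}). \tag{7}$$

For every $p$, expanding $\|f-p-g\|^2\ge0$ gives

$$\|f-p\|^2\ge2\langle f,g\rangle-\|g\|^2-2\langle p,g\rangle.$$

Let $p$ attain $e(f,V)$ or $\bar e(f,V)$. Then $\|p\|\le2$, and by (3) and (7) the last term is bounded in modulus by a variable of mean $O(d^{-2})$. As each $z(x)$ is standard Gaussian, for every fixed $A\ge1$,

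$$\mathbb E\big(2\langle f,g\rangle-\|g\|^2\big)=\sum_j\tau_j(2b_j-b_j^2)\ge\sum_j\tau_jb_j\ge(1-2e^{-A})\,T(AK). \tag{8}$$

Here $c\ln V\le K\le C\ln V\le Cd$. So Lemma 6 applies and gives $T(AK)\ge c/(Ad)$, which makes the term $O(d^{-2})$ negligible.

Taking $A=1$ and using (5) proves the first lower bound. If $L\to\infty$, Lemma 6 and (6) give $T(AK)=(1+o(1))N_{L-1}(1/\ln V)$. Taking $A$ arbitrarily large proves the second lower bound.

*Upper bounds.* Let $K'=\ln V/(C_0\ln d)$, where $C_0=C_0(a)$ is large. Suppose first that $K'\ge1$. Define

$$Q(y):=\sum_{j\le K'}\Psi_j\big(W_2y/\sqrt{n_1}\big)\quad\big(y\in\{-1,1\}^{n_1}\big),\qquad p(x):=Q(\operatorname{sgn}(W_1x)).$$

Then $\mathbb E\|f-p\|^2=T(K')$. The average of $Q(y)^2$ over $y$ has expectation at most one, so it is at most $d^2$ with probability at least $1-d^{-2}$.

The polynomial $Q$ has degree at most $K'$, so its multilinear form has at most $(n_1+1)^{K'}$ monomials. On the above event, the moduli of its coefficients sum to at most $d(n_1+1)^{K'/2}$. Each monomial becomes a product of at most $K'$ perceptrons. Proposition 1 and submultiplicativity give

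$$\|p\|_{P_d}\le8d^2(n_1+1)^{K'/2}(Cd^2)^{K'}\le d^{C_0K'}=V.$$

Using the zero function outside this event, we obtain $\mathbb E\,e(f,V)\le T(K')+d^{-2}$. Lemma 6 and (5) give the first upper bound.

If $L\ge3\ln\ln\ln d$, then $\lambda\ln\ln d\to0$, because $3\ln(\pi/2)>1$. Hence $(C_0\ln d)^\lambda\to1$, and Lemma 6 and (6) give the second upper bound.

Finally, if $K'<1$, both upper bounds follow from $e(f,V)\le1$. For the second, note that (6) gives $N_{L-1}(1/\ln V)\ge(C_0\ln d)^{-\lambda}\to1$. □

**Corollary 1.** *Fix $0<\varepsilon<1/2$.*

*(i) If $L-\log_2\ln d\to-\infty$, then $e(f,V)\to0$ in probability for some $V=\exp(d^{o(1)})$.*

*(ii) If $L-\log_2\ln d\to+\infty$ and $V=2^{(1/2-\varepsilon)d}$, then $e(f,V)\to1$ and $\bar e(f,V)\to1$ in probability.*

**Proof.** In case (i), $\alpha\ln d\to\infty$. Take $\ln V=d^\gamma\ln d$ with $\gamma=(\alpha\ln d)^{-1/2}\to0$. The expected error is at most $C\exp(-\sqrt{\alpha\ln d})$.

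In case (ii), let $j=\lceil\log_2\ln d\rceil$. By (5), $N_j(1/\ln V)\ge8/(\pi^2e)$. The number of remaining iterations tends to infinity, so $N_{L-1}(1/\ln V)\to1$. Both errors are at most one, and by Theorem 7 their expectations tend to one. □

By Maurey's lemma, in case (i) the number of units can also be taken to be $\exp(d^{o(1)})$. In case (ii), a shallow network whose integer input weights have $o(d)$ bits needs $2^{d/2-o(d)}$ units to improve on the zero function by a constant, whatever its activation functions and output weights.

## 6 Variations of Random Deep Networks

A small approximation error does not make exact classification cheap. We show that three layers already make it nearly as costly as it can be. The obstruction lies at corners of the decision region of $\Psi$. The next lemma is a dual form of an observation of Minsky and Papert [14] on intersections of two half-planes.

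**Lemma 8.** *Let $G:\{-1,1\}^2\to\{-1,1\}$ take one of its values exactly once, and let $q\ge1$. There is a measurable $\chi:\mathbb R^2\to[-1,1]$, supported in $[-1,1]^2$, such that $\int|\chi|>0$, $\chi(z)G(\operatorname{sgn}z)\ge0$, and $\int\chi R\,dz=0$ for all polynomials $R$ of degree less than $q$.*

**Proof.** Consider the vectors of moments of degree less than $q$ of the functions $\nu(z)G(\operatorname{sgn}z)$, where $\nu$ ranges over bounded probability densities on the square. They form a convex set in a finite-dimensional space. If this set contains zero, rescaling the corresponding function gives $\chi$.

Otherwise, separation gives a nonzero polynomial $R$ with $R(z)G(\operatorname{sgn}z)\ge0$ on the four open quadrants of the square. Write $R=z_1^jR_1$ with $R_1(0,\cdot)\not\equiv0$. The function $G(\operatorname{sgn}z)$ changes sign across one half of the axis $z_1=0$, but not across the other. Choose a point with $R_1\ne0$ on each half. The first point forces $j$ to be odd and the second forces it to be even, a contradiction. □

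**Theorem 9.** *Let $L\ge3$ and $\varepsilon>0$. With probability tending to one, every $p$ with $f(x)p(x)\ge1$ for all $x\in X$ satisfies*

$$\|p\|_{P_d}\ge2^{(1/2-\varepsilon)d}.$$

**Proof.** It suffices to prove the bound $2^{(1/2-3\varepsilon)d}d^{-O(1)}$ for every $\varepsilon<1/100$. Write $n=n_2$.

*Step 1: finding corners.* We use the parallelogram test familiar from linearity testing. Let $y,v,w$ be independent and uniform in $\{-1,1\}^n$, with products taken coordinatewise. The pairwise cosines of $y,yv,yw,yvw$ tend to zero in probability. By Lemma 5 with $i=2$, so do the cosines of their images in layer $L-1$. Their four output signs are therefore asymptotically independent and uniform, and

$$\mathbb E\,F(y)F(yv)F(yw)F(yvw)\to0.$$

For fixed $F$, the average over $y,v,w$ is the sum of the fourth powers of the Walsh coefficients of $F$, so it is nonnegative. By Markov's inequality, it is at most $1/2$ with probability tending to one. Fix such an $F$. The product then equals $-1$ for at least a quarter of the triples.

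Let $F_{ij}(y)$ be the product of the four values of $F$ on the square through $y$ in directions $i\ne j$, and put $F_{ii}=1$. Let $v^{(i)}$ agree with $v$ in the coordinates before $i$ and equal $1$ elsewhere, and define $w^{(j)}$ likewise. Telescoping gives

$$F(y)F(yv)F(yw)F(yvw)=\prod_{i:\,v_i=-1}\ \prod_{j:\,w_j=-1}F_{ij}\big(yv^{(i)}w^{(j)}\big).$$

Each argument on the right is uniform. So $\Pr_y(F_{ij}(y)=-1)\ge1/(4n^2)$ for some pair $i\ne j$, which we rename $1,2$.

Exactly eight functions on a square have product $-1$, and all of them are as in Lemma 8. Hence there are such a function $G$ and a set $S\subset\mathbb R^{n-2}$ of Gaussian measure $s\ge1/(32n^2)$ with

$$\Psi(z)=G(\operatorname{sgn}z_1,\operatorname{sgn}z_2)\qquad\text{whenever }(z_3,\dots,z_n)\in S.$$

*Step 2: an uncorrelated function agreeing in sign with $f$.* Take $k,\rho$ from Theorem 4, and $\chi$ from Lemma 8 with $q=\lceil k/\varepsilon\rceil$. Put

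$$t:=2^{-\varepsilon d},\qquad\chi_t(z_1,z_2):=\chi(z_1/t,z_2/t),\qquad\psi(z):=\chi_t(z_1,z_2)\,1_S(z_3,\dots,z_n).$$

For $g:=\psi\circ z$ we have $|g|\le1$ and $g=f|g|$.

The noise operator factors over coordinates and is self-adjoint. Writing $\varphi$ for the Gaussian density on $\mathbb R^2$, we get

$$\|U_\rho\psi\|_{L^1}\le\|U_\rho\chi_t\|_{L^1}=\sup_{|u|\le1}\int\chi_t\,(U_\rho u)\,\varphi\,dz.$$

The derivatives of order $q$ of $(U_\rho u)\varphi$ are bounded in terms of $\rho$ and $q$. Its Taylor polynomial of degree $q-1$ at zero integrates to zero against $\chi_t$. Thus $\|U_\rho\psi\|_{L^1}\le Ct^q\le C2^{-kd}$. By Theorem 4 and Markov's inequality, with probability tending to one,

$$\Delta_1(g)\le d\,2^{-(1/2-\varepsilon)d}. \tag{9}$$

*Step 3: the mass of $g$.* Let $Y=2^{-d}\sum_x|g(x)|$. Then $\mathbb EY=\kappa s$, where

$$\kappa:=\|\chi_t\|_{L^1}=(1+o(1))\frac{t^2}{2\pi}\int|\chi|.$$

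To bound $\mathbb EY^2$, take independent uniform $x,\tilde x\in X$ and let $r=h(x)\cdot h(\tilde x)$. Given $x,\tilde x$, this is an average of $n_1\ge d$ independent signs. Their mean $\frac2\pi\arcsin(x\cdot\tilde x/d)$ has modulus at most $|x\cdot\tilde x|/d$. A variance computation and two applications of Hoeffding's inequality give

$$\mathbb E\,r^2\le2/d,\qquad\Pr(|r|>\theta)\le4e^{-\theta^2d/8}. \tag{10}$$

Given $r$, the vectors $z(x)$ and $z(\tilde x)$ are $r$-correlated. If $|r|<1$, the joint density of their first two coordinates is at most $(2\pi)^{-2}(1-r^2)^{-1}$, and these coordinates are independent of the others. By (2),

$$\mathbb E\big[\,|g(x)g(\tilde x)|\ \big|\ r\big]\le(1+o(1))\frac{\kappa^2}{1-r^2}\,s^{2/(1+|r|)}.$$

Recall that $s\ge d^{-O(1)}$, and split according to the size of $r$.

- For $|r|\le d^{-1/4}$, the bound is $(1+o(1))\kappa^2s^2$.
- The range $d^{-1/4}<|r|\le1/2$ contributes $O(\kappa^2e^{-\sqrt d/8})=o(\kappa^2s^2)$.
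- The range $|r|>1/2$ contributes at most $4e^{-d/32}$. This is $o(\kappa^2s^2)$ because $\varepsilon<1/100$.

Hence $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2$. By Chebyshev's inequality, with probability tending to one, $Y\ge\kappa s/2\ge2^{-2\varepsilon d}d^{-O(1)}$.

Finally, if $fp\ge1$, then $pg=fp|g|\ge|g|$. By (3),

$$Y\le\langle p,g\rangle\le Cd^2\|p\|_{P_d}\Delta_1(g).$$

Combining this with (9) proves the theorem. □

In particular, a majority vote of perceptrons needs $2^{d/2-o(d)}$ voters to compute a typical network of depth three. For exact representation, two layers suffice to reach this exponent.

**Theorem 10.** *Let $L\ge2$ and $\varepsilon>0$. With probability tending to one,*

$$2^{(1/2-\varepsilon)d}\le\|f\|_{P_d}\le8d\,2^{d/2}.$$

**Proof.** By Proposition 1, the upper bound holds for every Boolean function. For $L\ge3$, the lower bound is Theorem 9 with $p=f$.

Let $L=2$, so that $\Psi=\operatorname{sgn}$. We may assume $\varepsilon<1/2$. Take $\psi$ and $g$ from the proof of Theorem 7 with $V=2^{(1/2-\varepsilon)d}$. For every $W_1$, the mean of $\langle f,g\rangle$ over $W_2$ is $\tau:=\sum_j\tau_jb_j$. By (8), Lemma 6 and (5), $\tau\ge cd^{-1/2}$.

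The function $\Psi\psi$ is even almost everywhere, and $\|\Psi\psi\|_{L^2}^2=\sum_j\tau_jb_j^2\le\tau$. By (2), its values at two $r$-correlated arguments have covariance at most $r^2\tau$. So (10) gives $\operatorname{Var}\langle f,g\rangle\le2\tau/d$. Consequently, $\langle f,g\rangle\ge\tau/2$ with probability $1-O(d^{-1/2})$.

On the other hand, if $\|f\|_{P_d}\le V$, then (3) gives $\langle f,g\rangle\le Cd^2V\Delta_1(g)$. By (7), the right side has mean $O(d^{-2})$, so it is smaller than $\tau/2$ with probability tending to one. Hence $\Pr(\|f\|_{P_d}\le V)\to0$. □

## 7 Discussion

The lower bound that Kůrková obtained for uniformly random functions keeps its full exponent under a distribution supported on small deep networks. With $L=2$ and $n_1=\lceil d\ln d\rceil$, a function of nearly maximal variation is obtained by drawing $O(d^2\ln d)$ weights. Hard functions for shallow networks are thus easy to sample and to evaluate. The compatibility with low-degree approximation of random networks is explained by Theorem 7: at fixed depth the error does tend to zero, but only as a power of $\ln V$.

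The hypotheses on the first layer and on the depth cannot be weakened much. If $n_1=o(d/\ln d)$, expanding $f$ in products of first-layer units and applying Proposition 1 gives variation $2^{o(d)}$. Theorem 9 fails for $L=2$. Indeed, for $t=2^{-d/3}$ the function $p=z/t+f\,1_{\{|z|<t\}}$ satisfies $fp\ge1$, and its expected variation is at most

$$\sqrt{n_1}/t+8d\,2^{d/2}\sqrt t=d^{O(1)}2^{d/3}.$$

The lower bounds on variation use the shallow units only through (3). They therefore also hold for monotone sigmoidal units with values in $[-1,1]$, whose $P_d$-variation is bounded. They hold for Gaussian radial units of arbitrary centers and widths as well, since these are products of one-bit functions bounded by one.

Two questions remain open. Our bounds on the number of units need a restriction on either the output weights or the precision of the input weights, and we have not obtained such a bound with both unrestricted. Also, Gaussian weights describe networks before training. It would be interesting to know which of these effects persist in trained networks.
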